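# LSH Forest: Data-Dependent Hashing without the $n^{o(1)}$ Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-dependent hashing solves the $c$-approximate near neighbor problem in Euclidean space with query time $d\,n^{\rho+o(1)}$, where $\rho=1/(2c^2-1)$. It does so by decomposing a worst-case dataset into pseudo-random pieces, at the price of an $n^{o(1)}$ factor. We show that a variant of LSH Forest with pivots needs no decomposition and pays only a constant factor.

For every fixed $c>1$ and every dataset, our data structure finds a $c$-approximate *nearest* neighbor with probability $0.9$. On the real RAM, its expected query time and space are
$$O\big(n^{\rho}(\log n)^{\frac{1-\rho}{2}}+d\log^{O(1)}n\big)\qquad\text{and}\qquad O\big(n^{1+\rho}(\log n)^{\frac{1-\rho}{2}}+nd\big).$$
Analogous bounds hold in the interior of the known time–space trade-off, and in the Hamming space with $\rho=1/(2c-1)$. Each tree node centers its points at a weighted geometric median, stores a few pivots near that median, and scores the points along random directions.

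We also prove that the leading terms, including the powers of $\log n$, match up to a constant factor a lower bound for list-of-points data structures. That bound holds on random Euclidean instances of dimension $\Omega(\log^3 n)$.

## 1 Introduction

**Nearest neighbor search.** Let $P\subset\mathbb R^d$ be a set of $n$ points. A data structure for the $c$-approximate nearest neighbor problem receives a query $q$ and must return a point of $P$ whose distance from $q$ is at most $c$ times the minimum. Most high-dimensional algorithms solve the easier *near* neighbor problem, $(c,r)$-ANN, in which a radius $r$ is fixed in advance. A reduction with further overhead then handles the general case [HIM12].

Locality-Sensitive Hashing (LSH) [IM98] solves $(c,r)$-ANN with roughly $n^\rho$ time and $n^{1+\rho}$ space. For hash functions that ignore the data, the best exponents are $1/c$ in the Hamming space and $1/c^2$ in the Euclidean space [IM98, AI06, OWZ14].

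**Data-dependent hashing and its overhead.** Hash functions that depend on $P$ do better [AINR14, AR15]. In the Euclidean space, they give query time $d\,n^{\rho_q+o(1)}$ and space $n^{1+\rho_u+o(1)}+O(nd)$ whenever
$$c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}=\sqrt{2c^2-1},\tag{1.1}$$
and these exponents are optimal in natural models of hashing [AR16, ALRW17].

The exponents in (1.1) are those of a random dataset. The algorithms reach them on other datasets by repeatedly cutting out dense clusters until the remainder looks random. Andoni, Razenshteyn and Shekel Nosatzki [ARS17] identified this decomposition as a major source of the $n^{o(1)}$ factors, and asked for a more efficient reduction from the worst case to the random case. They gave one for Bit Sampling, by adding pivots to the LSH Forest of [BCG05]. Its exponent in the Hamming space is about $0.73/c$ for large $c$, against the optimal $1/(2c-1)$.

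This leaves open how much a worst-case dataset really costs at the optimal exponent, compared with a random one.

### 1.1 Our results

We show that a constant factor suffices. Throughout, $c>1$ and $\rho_q,\rho_u>0$ are constants satisfying (1.1), and hidden constants may depend on them. Put
$$\mathcal Q=n^{\rho_q}(\ln n)^{\frac{1-\rho_q}{2}},\qquad \mathcal S=n^{1+\rho_u}(\ln n)^{\frac{1-\rho_u}{2}}.$$

**Theorem 1.1 (see Theorem 4.1).** *On the real RAM, every $n$-point subset of $\mathbb R^d$ has a data structure for the Euclidean $c$-approximate nearest neighbor problem with expected query time $O(\mathcal Q+d\log^{O(1)}n)$ and expected space $O(\mathcal S+nd)$.*

For example, when $c=2$ the leading terms can be taken to be $n^{1/7}\log^{3/7}n$ and $n^{8/7}\log^{3/7}n$. Hamming distance is squared Euclidean distance, so the theorem also holds on $\{0,1\}^d$ with $c$ in place of $c^2$ in (1.1).

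The logarithmic factors are not artifacts of the analysis. The *list-of-points* model of [ALRW17] charges one unit for each bucket and each point inspected, and lets the query locate its buckets for free.

**Theorem 1.2 (see Theorem 5.1).** *Let $d\ge C\log^3n$ for a large enough constant $C$. On a random Euclidean instance, every list-of-points data structure with expected space $O(\mathcal S)$ has expected query time $\Omega(\mathcal Q)$.*

**Discussion of the theorem statements.** Theorem 1.1 improves on [AR15, ALRW17] in three ways:

- The factor $n^{o(1)}$ becomes less than $\sqrt{\log n}$.
- The dimension no longer multiplies the leading term.
- No radius has to be fixed or searched for.

Apart from the additive terms involving $d$, the entire cost on the worst dataset is within a constant factor of what any list-of-points structure must pay on a random one.

The results have limits. The hidden constants are large, and we make no claim about performance in practice. The endpoints $\rho_q=0$ and $\rho_u=0$ are not covered. Finally, Theorem 1.2 is not a cell-probe bound. Our forest routes queries in a data-dependent way, as do the structures of [AR15, ALRW17], so the model serves as a benchmark and does not contain the forest itself.

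**Discussion of the algorithm.** Every point carries a score, which performs a Gaussian random walk as the point descends a binary tree. Points whose scores fall too low are dropped. The steps of two points are correlated according to the angle between them, as seen from a center that changes at every step. Three ideas make this work.

1. *The center is a weighted geometric median.* Seen from there, the dataset is orthogonal on average to every direction. With the right weights, this keeps the buckets that a query visits at constant average size. No pseudo-randomness is needed.
2. *Pivots make every center usable.* For any center, we find a few pivots and a shifted center for the queries. Either a pivot answers the query, or the angle between the query and its nearest neighbor is essentially no larger than in a random instance (Lemma 4.3).
3. *Accuracy is needed only near the root.* A node at height $\ell$ works with error $1/\ell^2$, in a random projection whose dimension is typically $\mathrm{poly}(\ell)$. The errors are summable, and the number of visited nodes decays exponentially in $\ell$. The average node therefore costs $O(1)$ time.

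### 1.2 Related work

The closest work is [ARS17]. From it we take the use of pivots near a center, and the idea of analyzing a tree through a potential of the whole dataset. Andoni and Beaglehole [AB22] optimize the splits of such a forest for a given dataset, with worst-case exponent about $1/c$. Re-centering the data is central to [AINR14, AR15].

Filters on the sphere and their efficient decoding are studied in [BDGL16, Chr17, ALRW17], and efficient partitions of the sphere in [AIL+15]. Branching processes and pruned random walks were used for set similarity in [CP17, AK20].

Our pivots come from a Frank–Wolfe iteration, as do the core-sets of [Cla10]. Martingales like the one in Section 3 appear in stochastic proofs of Borell's inequality [Eld15]. We choose among candidates by median elimination [EMM06]. Kleinberg [Kle97] used a related tournament to remove the factor $d$ from a linear scan.

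Theorem 1.2 refines the list-of-points bound of [ALRW17], which determines the exponents. Outside that model, McCauley [McC24] improves on (1.1) at near-linear space by function inversion.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\Phi$ for the standard normal distribution function. In our real RAM, arithmetic, square roots, exponentials and Gaussian samples take unit time. We assume that $P$ is scaled so that distances between its points lie in $[1,\Delta]$. The value of $\Delta$ affects only the preprocessing time.

**Definition 2.1.** In the *$c$-approximate nearest neighbor problem*, for each fixed query $q$ with nearest neighbor $p^*\in P$, the data structure must return, with probability at least $0.9$, a point $p\in P$ with $|p-q|\le c|p^*-q|$.

We use three known facts.

**Theorem 2.1 (Johnson–Lindenstrauss; see [DG03]).** *There is an absolute constant $C_0$ with the following property. Let $0<\epsilon\le1$, $0<\phi\le\frac12$ and $k\ge C_0\epsilon^{-2}\ln(1/\phi)$. For a standard Gaussian $k\times d$ matrix $G$ and any fixed $z$, the length $|Gz|/\sqrt k$ is within a factor $e^{\pm\epsilon}$ of $|z|$ with probability at least $1-\phi$.*

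**Theorem 2.2 ([Sle62]).** *For jointly Gaussian standard variables $X,Y$, the probability $\Pr[X\ge x,\,Y\ge y]$ is nondecreasing in their correlation.*

**Theorem 2.3 ([Bor85]).** *Let $p,q\in\mathbb R^d$ have coordinate pairs that are independent copies of such a pair $(X,Y)$, with nonnegative correlation. If $f,h:\mathbb R^d\to[0,1]$ have means $\Pr[X\ge x]$ and $\Pr[Y\ge y]$, then $\mathrm E[f(p)h(q)]\le\Pr[X\ge x,\,Y\ge y]$.*

**Parameters.** Put $\alpha=1-1/c^2$, so that (1.1) reads $\sqrt{\rho_q}+\alpha\sqrt{\rho_u}=\sqrt{1-\alpha^2}$. For $a>0$, define
$$\lambda_1=a\sqrt{\tfrac{\rho_q}{1-\alpha^2}},\qquad\lambda_2=a\sqrt{\tfrac{\rho_u}{1-\alpha^2}},\qquad b=\alpha\lambda_1+\lambda_2,\qquad I=\tfrac12(\lambda_1a+\lambda_2b).$$
Then $a=\lambda_1+\alpha\lambda_2$ and $2I=a^2(1+\rho_u)=b^2+a^2\rho_q$. In particular, $I>\max(a^2,b^2)/2$. We can therefore fix $a$, and then constants $\eta>0$ and $\vartheta<1$, so that
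$$\max\Big(\frac{a^2}2+a\eta,\ \frac{b^2}2+b\eta\Big)<\ln(2\vartheta)<\ln2<I-(\lambda_1+\lambda_2)\eta.\tag{2.1}$$

Let $L=\Theta(\log n)$ be the least positive integer with $\sqrt L\,e^{a^2L/2}\ge n$. Put $N=\lceil Le^{IL}2^{-L}\rceil$ and $\tau=e^{-b^2L/2}/\sqrt L$. Then
$$\sqrt L\,e^{a^2L/2}=\Theta(n),\qquad N2^L=\Theta(Le^{IL})=\Theta(\mathcal S),\qquad N2^L\tau=\Theta(\mathcal Q).\tag{2.2}$$

For $\ell\ge1$, set
$$\varepsilon_\ell=\frac{\varepsilon}{\ell^2},\qquad c_\ell=c\,e^{-3\varepsilon_\ell},\qquad\alpha_\ell=1-\frac{1+\varepsilon_\ell}{c_\ell^2}.$$
Here $\varepsilon\in(0,\frac12]$ is a constant small enough that $\alpha_1\ge\alpha/2$. Thus $c_\ell\ge c_1>1$ and $0\le\alpha-\alpha_\ell=O(\ell^{-2})$.

Given a query $q$, call a point $p$ *$\ell$-good* if $|p-q|\le ce^{-\varepsilon_\ell}|p^*-q|$. The point $p^*$ is $\ell$-good for every $\ell$. One more constant, $K$, is fixed in Lemma 3.3.

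## 3 Generic LSH Forest with scores

The forest consists of $N$ binary trees. Roots have height $L$ and leaves have height $1$. A node of height $\ell$ performs $\ell^2$ *rounds*, each lasting $\delta=\ell^{-2}$ units of time. Along a root-to-leaf path, the time $t$ thus runs from $L$ down to $0$.

Each round calls a *rule* on the current set $S$ and positive weights $w$. The rule returns pivots $T\subseteq S$, a unit vector $u(p)$ for each $p\in S$, and a map $u'$ from queries to unit vectors. Its only randomness is a seed $G_\ell$, shared by all nodes of height $\ell$. Seeds of different heights are independent. The rule may also *abandon* a node before its first round.

**Algorithm 1** Generic LSH Forest with scores

```
function BuildTree(S, x, ℓ)                 ▷ x(p) is the score of p
    create a node v;  δ ← 1/ℓ²
    if the rule abandons v then return v
    for t = ℓ, ℓ−δ, ..., ℓ−1+δ do
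        w(p) ← exp(−x(p)² / (2(t+1)))  for all p in S
        (T, u, u′) ← Rule(S, w)
        sample a standard Gaussian vector g; store (t, T, u′, g) in v
        x(p) ← x(p) + √δ·⟨g, u(p)⟩  for all p in S
        remove from S all p with x(p) < −(a+η)(t−δ) − K
        if S is empty then return v
    if ℓ = 1 then store S as the bucket of v
    else build two children by independent calls BuildTree(S, x, ℓ−1)
    return v

function QueryTree(v, q, y, ℓ)              ▷ y is the score of q
    δ ← 1/ℓ²
    for each (t, T, u′, g) stored in v, in order, do
        append T to the list C[ℓ]
        y ← y + √δ·⟨g, u′(q)⟩
        if y < −(b+η)(t−δ) − K then return
    append the bucket of v, if any, to C[1]
    for each child v′ of v do QueryTree(v′, q, y, ℓ−1)
```

At each root, $S=P$, all data scores are $-aL$, and the query score is $-bL$. Querying all the trees produces candidate lists $C[1],\dots,C[L]$.

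We require two properties of the rule, for every query $q$.

- **Balance.** In every round, $\sum_{p\in S}w(p)\langle u(p),u'(q)\rangle\le\delta\sum_{p\in S}w(p)$.
- **Closeness.** Consider a node of height $\ell$ entered with any fixed set that contains $p^*$. There is an event, determined by $G_\ell$ and of probability at least $1-\frac1{2\ell^2}$, on which we call the node *sound*. A sound node is not abandoned. In each of its rounds with $p^*\in S$, either $T$ contains an $\ell$-good point or $\langle u(p^*),u'(q)\rangle\ge\alpha_\ell$.

Balance controls the cost, and closeness controls the probability of success.

**The cost.** Let $M_t(x)=\Phi(x/\sqrt{t+1})$. This is a smoothed probability that a point with score $x$ at time $t$ finishes with a nonnegative score. The weights $w(p)$ are proportional to $M_t'(x(p))$.

**Lemma 3.1.** *Let $0<\delta\le\min(1,t)$, $x\ge-(a+\eta)t-K$ and $y\ge-(b+\eta)t-K$. Then $M_t'(x)=O(M_t(x))$ and $M_t'(y)=O(M_t(y))$. If $\xi,\zeta$ are centered and jointly Gaussian with variances $\delta$ and correlation $r$, then*
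$$\mathrm E\big[M_{t-\delta}(x+\xi)M_{t-\delta}(y+\zeta)\big]\le(1+O(\delta^2))M_t(x)M_t(y)+r\delta M_t'(x)M_t'(y).$$

The proof is in Appendix A.

**Lemma 3.2.** *Suppose that the rule is balanced. Fix a position $v$ of height $\ell$ in one of the trees. Let $S_v$ be the set with which $v$ is entered, taken to be empty if $v$ is never created. Let $R_v$ be the event that the query enters $v$. Then*
$$\mathrm E|S_v|=O\big((2\vartheta)^\ell\big),\qquad\Pr[R_v]=O\big((2\vartheta)^\ell\tau\big),\qquad\mathrm E\big[\mathbf 1_{R_v}|S_v|\big]\le e^{O(\ell)}\tau.$$

*Proof.* The vectors $u(p)$ and $u'(q)$ have unit length. So each increment of a score is distributed as $\mathcal N(0,\delta)$, whatever the past. If we continue a score with independent increments after its point is dropped, its total change on the way to $v$ is $Z\sim\mathcal N(0,L-\ell)$.

Tilting the law of $Z$ by $e^{aZ}$ and bounding the tilted density gives
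$$\Pr[Z\ge\theta]=O\big((1+L-\ell)^{-1/2}\big)\,e^{a^2(L-\ell)/2-a\theta}.$$
A data point reaches $v$ only if $Z\ge aL-(a+\eta)\ell-K$. Since $(1+L-\ell)\ell\ge L$, this has probability
$$O\big(\sqrt{\ell/L}\big)\,e^{-a^2L/2}\,e^{(a^2/2+a\eta)\ell}.$$
The first bound follows from (2.1) and (2.2). The second is the same calculation with $b$ in place of $a$.

For the third bound, follow the path to $v$ and put
$$\Pi_t=M_t(y)\sum_{p\in S}M_t(x(p)),$$
with $\Pi_t=0$ once the query or the path has stopped. Condition on the past and on the rule's output in the round at time $t$. Dropping points only decreases $\Pi$. Hence Lemma 3.1 and balance give
$$\begin{aligned}
\mathrm E\,\Pi_{t-\delta}&\le(1+O(\delta^2))\Pi_t+\delta M_t'(y)\sum_{p\in S}M_t'(x(p))\langle u(p),u'(q)\rangle\\
&\le(1+O(\delta^2))\Pi_t+\delta^2M_t'(y)\sum_{p\in S}M_t'(x(p))\\
&\le(1+O(\delta^2))\Pi_t.
\end{aligned}$$
The sum of $\delta^2$ over all rounds on a path is at most $\sum_jj^2\cdot j^{-4}=O(1)$. Therefore
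$$\mathrm E\,\Pi_\ell=O(\Pi_L)=O\big(nM_L(-aL)M_L(-bL)\big)=O(\tau).$$
Every score that survives to time $\ell$ is at least $-O(\ell)$, so its value under $M_\ell$ is at least $e^{-O(\ell)}$. Thus $\mathbf 1_{R_v}|S_v|\le e^{O(\ell)}\Pi_\ell$. ∎

**The probability of success.** The correlation between the scores of $p^*$ and $q$ changes adaptively, so we compare them with a fixed process. Let $(X_t,Y_t)_{t\ge0}$ be a Gaussian process with independent increments. Its coordinates are standard Brownian motions, and their increments have correlation $\alpha_\ell$ during $(\ell-1,\ell]$.

Call $0$ and the starting times of the rounds *grid times*. Let $E_t$ be the event that
$$|X_s-as|\le\eta s+K\quad\text{and}\quad|Y_s-bs|\le\eta s+K\qquad\text{for all grid times }s\le t.$$
Define
$$\Gamma_t(x,y)=\Pr[E_t,\ x+X_t\ge0,\ y+Y_t\ge0],\qquad\beta_\ell=2^\ell\Pr[E_{\ell-1}].$$

**Lemma 3.3.** *For a large enough constant $K$, the following hold at grid times.*

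1. *$\Gamma_t(x,y)=0$ if $x<-(a+\eta)t-K$ or $y<-(b+\eta)t-K$.*
2. *Consider a round of height $\ell$ at time $t$. If $\xi,\zeta$ are centered and jointly Gaussian with variances $\delta$ and correlation at least $\alpha_\ell$, then $\mathrm E\,\Gamma_{t-\delta}(x+\xi,y+\zeta)\ge\Gamma_t(x,y)$.*
3. *$\sum_\ell\beta_\ell=O(1)$.*
4. *$\Gamma_L(-aL,-bL)=\Omega(e^{-IL}/L)$.*

This proof is also in Appendix A.

**Lemma 3.4.** *Suppose that the rule satisfies closeness. With probability $\Omega(1)$, some list $C[\ell]$ contains an $\ell$-good point.*

*Proof.* Say that the query *succeeds* when an $\ell$-good point is appended to $C[\ell]$.

We give each node of height $\ell$ a value, which evolves during its rounds. While both $p^*$ and $q$ are present, the value is $2^\ell\Gamma_t(x(p^*),y)$. If either is absent or is dropped, the value is $0$. If an $\ell$-good pivot is collected while both are present, the value becomes $\beta_\ell$ and stays there. Since $E_t\subseteq E_{\ell-1}$ for $t\ge\ell-1$, all values lie in $[0,\beta_\ell]$.

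In a sound node, the value is a submartingale. Indeed, a round with an $\ell$-good pivot raises it to its maximum. In any other round, closeness lets us apply Lemma 3.3(2). By Lemma 3.3(1), $p^*$ or $q$ is dropped only when $\Gamma$ is already zero.

Let $W_\ell$ be the sum of the initial values of all nodes of height $\ell$, and put $W_0=0$. Let $\psi(z)=1-e^{-z}$. Define $\Psi_\ell=1$ if the query has succeeded at a height above $\ell$, and $\Psi_\ell=\psi(W_\ell)$ otherwise. Then $\Psi_0$ is the indicator of success. By Lemma 3.3(4) and (2.2), $\Psi_L=\Omega(1)$.

Condition on everything above height $\ell$. We claim that
$$\mathrm E\,\Psi_{\ell-1}\ge\frac{1-1/(2\ell^2)}{1+\beta_\ell}\,\Psi_\ell.\tag{3.1}$$
We may assume that the query has not yet succeeded and that $W_\ell>0$. Let $F_v$ be the final value of a node $v$ of height $\ell$. Unless the query succeeds at this height, $\sum_vF_v=W_{\ell-1}$. For $\ell>1$, this holds because each child starts with half of $F_v$. For $\ell=1$, it holds because $F_v>0$ implies success. In all cases, $\Psi_{\ell-1}\ge\psi(\sum_vF_v)$.

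Now reveal $G_\ell$, and let $W'\le W_\ell$ be the total initial value of the sound nodes. By closeness, $\mathrm EW'\ge(1-\frac1{2\ell^2})W_\ell$. Given $G_\ell$, the $F_v$ are independent and $\sum_v\mathrm EF_v\ge W'$. For $z\in[0,\beta_\ell]$ we have $e^{-z}\le1-z/(1+\beta_\ell)$. Hence
$$\mathrm E\Big[\psi\Big(\sum_vF_v\Big)\,\Big|\,G_\ell\Big]\ge\psi\Big(\frac{W'}{1+\beta_\ell}\Big)\ge\frac{W'}{(1+\beta_\ell)W_\ell}\,\psi(W_\ell),$$
where the last step uses the concavity of $\psi$. Averaging over $G_\ell$ proves (3.1).

By Lemma 3.3(3), the product over $\ell$ of the factors in (3.1) is $\Omega(1)$. ∎

## 4 LSH Forest with medians and pivots

We now construct a rule with both properties and deduce the main theorem.

**Theorem 4.1.** *Fix $c>1$ and $\rho_q,\rho_u>0$ satisfying (1.1). For every $n$-point set $P\subset\mathbb R^d$ with distances in $[1,\Delta]$, there is a real RAM data structure for the $c$-approximate nearest neighbor problem such that:*

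- *the expected query time is $O(\mathcal Q+d\log^{O(1)}n)$ for every query;*
- *the expected space is $O(\mathcal S+nd)$;*
- *the expected preprocessing time is $O\big((\mathcal S+nd)\log^{O(1)}(n\Delta)\big)$.*

### 4.1 Construction

Put $k_\ell(s)=\lceil C_0\varepsilon_\ell^{-2}\ln(2\ell^2s^2)\rceil$. The seed $G_\ell$ is a standard Gaussian matrix with $k_\ell(n)$ rows and $d$ columns.

A node $v$ of height $\ell$ works in dimension $k=k_\ell(|S_v|)$. For a data point or query $p$, let $z_p$ be the first $k$ coordinates of $G_\ell p$, divided by $\sqrt k$. The node picks any $p_0\in S_v$ and is abandoned if $|z_p-z_{p_0}|>2\Delta$ for some $p\in S_v$. Otherwise its projected points have diameter at most $4\Delta$, and each round proceeds as follows.

1. Find a center $m\in\mathbb R^k$ such that the vectors $\bar u(p)=(z_p-m)/\max(|z_p-m|,\frac14)$ satisfy
$$\Big|\sum_{p\in S}w(p)\bar u(p)\Big|\le\delta\sum_{p\in S}w(p).\tag{4.1}$$
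2. Run Algorithm 2 on $\{z_p:p\in S\}$ and $m$, with parameters $c_\ell$ and $\varepsilon_\ell$. This gives the pivots $T$ and a second center $m'$.
3. Return $T$ and the following unit vectors of $\mathbb R^{k+1}$:
$$u(p)=\Big(\bar u(p),\ \sqrt{1-|\bar u(p)|^2}\Big),\qquad u'(q)=\Big(\frac{z_q-m'}{|z_q-m'|},\ 0\Big).$$

If $z_q=m'$, we let $u'(q)$ be the first basis vector. To represent $u'$, the node stores only $k$ and $m'$. Pivots are stored as pointers into $P$.

**Algorithm 2** Computing the pivots and the query center

```
function ComputePivots(Z, m, c̃, ϵ)
    translate Z so that m is the origin;  κ ← c̃²/(c̃² − 1)
    π ← the point mass at a point of Z nearest to the origin
    loop
        μ ← the mean of π
        D(z) ← |z|² − E_{z′∼π}|z′|² + 2κ⟨z, μ⟩ − (κ−1)|μ|²  for z in Z
        if D(z) ≥ −ϵ|z|² for all z in Z then
            return T = support of π,  m′ = m − μ/(c̃² − 1)
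        pick z with D(z) < −ϵ|z|²
        π ← (1−θ)·π + θ·(point mass at z),  where θ = ϵ/(4κ)
```

#### 4.1.1 Intuition

Condition (4.1) is an approximate form of the optimality condition for the weighted geometric median. It gives balance for all queries at once.

To see why pivots give closeness, ignore the projection and put the center at the origin. Suppose that the pivots have mean zero and are no farther from the origin than $p^*$. Their mean squared distance from $q$ is then at most $|p^*|^2+|q|^2$. If none of them is a valid answer, then
$$|p^*|^2+|q|^2>c^2|p^*-q|^2.$$
This forces the cosine of the angle between $p^*$ and $q$ to exceed $1-1/c^2$, which is its value in a random instance.

In general, the points near the center do not have mean zero. Shifting the query's center by the right multiple of their mean cancels the resulting error exactly.

### 4.2 Analysis

We begin with the two geometric steps. A *pass* over a set $Z\subset\mathbb R^k$ takes $O(k|Z|)$ time.

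**Lemma 4.2.** *A center satisfying (4.1) can be found in $O(\delta^{-2}\log^3(2\Delta))$ passes.*

*Proof.* Normalize the weights to sum to $1$. Let $\varphi_h(z)=|z|$ for $|z|\ge h$, and $\varphi_h(z)=(|z|^2+h^2)/(2h)$ otherwise. Put $f_h(m)=\sum_pw(p)\varphi_h(z_p-m)$. This function is convex, its gradient is $(1/h)$-Lipschitz, and
$$f_h-h/2\le f_{h/2}\le f_h.$$
Condition (4.1) says that $|\nabla f_{1/4}(m)|\le\delta$.

Start with $m$ at the weighted mean and with $h$ the least power of two that is at least $4\Delta$. Then $\nabla f_h(m)=0$. We halve $h$ a total of $J=O(\log(2\Delta))$ times to reach $1/4$, and show that each halving need only increase the norm of the gradient by $\delta/J$.

Let $F(z)=f_{h/2}(z)-\langle\nabla f_h(m),z\rangle$. The point $m$ minimizes $f_h(z)-\langle\nabla f_h(m),z\rangle$, so $F\ge F(m)-h/2$ everywhere. A gradient step of size $h/2$ decreases $F$ by at least $(h/4)|\nabla F|^2$. Starting from $m$, we therefore reach a point with $|\nabla F|\le\delta/J$ within $O(J^2/\delta^2)$ steps. This point is the next $m$. ∎

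**Lemma 4.3.** *Let $0<\epsilon\le1$ and $\tilde\alpha=1-(1+\epsilon)/\tilde c^2>0$. Algorithm 2 stops after $O(\kappa^2/\epsilon^2)$ passes. It returns $O(\kappa^2/\epsilon^2)$ pivots, including a point of $Z$ nearest to $m$. For every $z\in Z$ and $q\in\mathbb R^k$, at least one of the following holds:*

- *some pivot is within distance $\tilde c\,|z-q|$ of $q$;*
- *the vectors $z-m$ and $q-m'$ are nonzero, and the cosine of their angle is at least $\tilde\alpha$.*

*Proof.* Take $m=0$ and let $R=\min_{z\in Z}|z|$. If $R=0$, then $D(z)=|z|^2$ and the algorithm stops at once. Otherwise, consider the potential
$$H=\mathrm E_{z'\sim\pi}|z'|^2+\kappa|\mu|^2.$$
It starts at $(1+\kappa)R^2$ and is never below $R^2$. An update with the point $z$ changes it by
$$\theta\big(D(z)-(\kappa+1)|\mu|^2\big)+\kappa\theta^2|z-\mu|^2\le(-\theta\epsilon+2\kappa\theta^2)\big(|z|^2+|\mu|^2\big)\le-\frac{\epsilon^2R^2}{8\kappa}.$$
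So there are at most $8\kappa^2/\epsilon^2$ updates, and each adds at most one pivot.

Now let $\tilde q=q-m'=q+\mu/(\tilde c^2-1)$. Expanding the squares, and using $\kappa-1=1/(\tilde c^2-1)$, gives the identity
$$|z|^2+|\tilde q|^2-\tilde c^2|z-\tilde q|^2=D(z)+\mathrm E_{z'\sim\pi}|z'-q|^2-\tilde c^2|z-q|^2.\tag{4.2}$$
The shift $m'$ is chosen so that $\langle q,\mu\rangle$ has coefficient $-2$ on both sides.

If the first alternative fails, the right side of (4.2) is strictly greater than $D(z)\ge-\epsilon|z|^2$. Hence $\tilde c^2|z-\tilde q|^2<(1+\epsilon)(|z|^2+|\tilde q|^2)$. Rearranging,
$$2\langle z,\tilde q\rangle>\tilde\alpha\big(|z|^2+|\tilde q|^2\big)\ge2\tilde\alpha\,|z|\,|\tilde q|,$$
which is the second alternative. ∎

No radius appears in Lemma 4.3. This is why the forest solves the nearest neighbor problem directly.

**Lemma 4.4.** *The rule of Section 4.1 satisfies balance and closeness.*

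*Proof.* The last coordinate of $u'(q)$ is zero, so balance follows from (4.1).

Call a node $v$ of height $\ell$ sound if $p\mapsto z_p$ preserves all distances in $S_v\cup\{q\}$ within a factor $e^{\pm\varepsilon_\ell}$. There are at most $|S_v|^2$ such distances. By Theorem 2.1, the node is sound with probability at least $1-\frac1{2\ell^2}$. In a sound node, distances between projected data points lie in $[\frac12,2\Delta]$, so the node is not abandoned.

Consider one of its rounds with $p^*\in S$. If $|z_{p^*}-m|<\frac14$, then $z_{p^*}$ is the unique point nearest to $m$. So $p^*$ itself is a pivot.

Otherwise, $\bar u(p^*)$ is the unit vector in the direction of $z_{p^*}-m$. Apply Lemma 4.3 to $z_{p^*}$ and $z_q$. The first alternative gives a pivot $p$ with
$$|p-q|\le e^{2\varepsilon_\ell}c_\ell\,|p^*-q|=ce^{-\varepsilon_\ell}|p^*-q|,$$
so $p$ is $\ell$-good. The second gives $\langle u(p^*),u'(q)\rangle\ge\alpha_\ell$. ∎

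It remains to choose among the candidates without spending time $d$ on each. The following is the median elimination method of [EMM06].

**Lemma 4.5.** *Let $1/\log^{O(1)}n\le\epsilon\le1$. There is a randomized structure, of size $(n+d)\log^{O(1)}n$ and built in time $nd\log^{O(1)}n$, with the following property. Let a query $q$ and a nonempty list $C$ of $n^{O(1)}$ pointers into $P$ be chosen independently of it. In time $O(|C|/\epsilon^2+d\log^{O(1)}n)$, it returns an entry that, with probability at least $3/4$, is at most $e^\epsilon$ times as far from $q$ as the closest entry.*

*Proof.* For each $i=1,\dots,O(\log n)$, sample a Gaussian matrix with $O(i^5/\epsilon^2)$ rows and store the images of all data points. By Theorem 2.1, we can arrange that the $i$-th matrix estimates any fixed distance within a factor $e^{\pm\epsilon/(4i^2)}$, except with probability $1/(20i^2)$.

In stage $i$, estimate the distance from $q$ to each remaining entry using the $i$-th matrix. Keep the half, rounded up, with the smallest estimates. Stop when one entry remains. With linear-time selection, the total time is $O(\sum_i|C|2^{-i}i^5/\epsilon^2)$, plus the time to project $q$.

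By Markov's inequality, except with probability $3/(20i^2)$, both the closest remaining entry and more than half of all remaining entries are estimated accurately in stage $i$. In that case, either the closest entry survives, or an accurately estimated entry with no larger estimate does. The minimum distance then grows by a factor of at most $e^{\epsilon/(2i^2)}$. Summing the exponents and the failure probabilities over $i$ proves the claim. ∎

*Proof of Theorem 4.1.* Build the forest with the rule of Section 4.1. For each $\ell$, independently build the structure of Lemma 4.5 with $\epsilon=\varepsilon_\ell$.

A query computes all the products $G_\ell q$ and traverses the forest. It then selects one entry from each nonempty list $C[\ell]$, and returns the closest of these at most $L$ points. By Lemmas 3.4, 4.4 and 4.5, the answer is valid with probability $\Omega(1)$. A constant number of independent copies raises this to $0.9$.

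*Query time.* Projecting $q$ and computing the final distances take $O(d\log^{O(1)}n)$ time. A node $v$ of height $\ell$ has at most $\ell^2$ rounds, each with $O(\ell^4)$ pivots and in dimension $k_\ell(|S_v|)$. So a visit to $v$ costs $O(\ell^{O(1)}\ln(2|S_v|))$, including the later work on its pivots. A leaf costs an additional $O(|S_v|)$ for its bucket.

For any constant $A$, we have $\ln(2|S_v|)\le A\ell+2e^{-A\ell}|S_v|$. Taking $A$ large and applying Lemma 3.2 shows that the expected time spent at position $v$ is $O(\ell^{O(1)}(2\vartheta)^\ell\tau)$. There are $N2^{L-\ell}$ positions of height $\ell$, so the total is
$$O\Big(N2^L\tau\sum_{\ell\ge1}\ell^{O(1)}\vartheta^\ell\Big)=O(\mathcal Q).$$

*Space.* A node $v$ occupies $O(\ell^{O(1)}|S_v|)$ words. By Lemma 3.2 and the same summation, the forest has expected size $O(N2^L)=O(\mathcal S)$. The dataset, matrices and sketches take $O(nd+(n+d)\log^{O(1)}n)$ words. This is $O(\mathcal S+nd)$ because $\rho_u>0$.

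*Preprocessing.* All projections of the data take $O(nd\log^{O(1)}n)$ time. After that, Lemmas 4.2 and 4.3 show that a node $v$ is built in time $O(|S_v|\log^{O(1)}(n\Delta))$. Finally, $\sum_v\mathrm E|S_v|=O(\mathcal S)$. ∎

## 5 A matching lower bound

**Definition 5.1 ([ALRW17], stated here for $\mathbb R^d$).** A *list-of-points data structure* fixes finitely many measurable sets $A_i\subseteq\mathbb R^d$, possibly at random, before seeing the dataset. Given $P$, it chooses arbitrary lists $\Lambda_i\subseteq P$. The answer to a query $q$ must come from a list $\Lambda_i$ with $q\in A_i$. Its space is $\sum_i(1+|\Lambda_i|)$, and its query time is $\sum_{i:\,q\in A_i}(1+|\Lambda_i|)$.

The *random instance* consists of $n$ independent standard Gaussian points. The query is $q=\alpha'p^*+\sqrt{1-\alpha'^2}\,g$, where $p^*$ is a uniformly chosen data point, $g$ is an independent standard Gaussian vector, and
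$$\alpha'=1-\frac{1-1/\ln n}{c^2}.$$

Put $\sigma=\lambda_1/a$ and $\omega=\lambda_2/b$. Then $1-\sigma=\alpha\lambda_2/a$ and $1-\omega=\alpha\lambda_1/b$. So $\sigma,\omega\in(0,1)$, and
$$(1-\sigma)(1-\omega)=\alpha^2\sigma\omega,\qquad\sigma a^2+\omega b^2=2I.$$
Let $B=n^\sigma(\ln n)^{1-(\sigma+\omega)/2}$. By (2.2),
$$\mathcal Q^\omega\mathcal S^{1-\omega}=\Theta(Le^{IL}\tau^\omega)=\Theta(B).$$

**Theorem 5.1.** *Let $d\ge C\ln^3n$ for a large enough constant $C$. Suppose that a list-of-points data structure finds a $c$-approximate nearest neighbor on the random instance with probability $0.9$. If its expected query time is $Q$ and its expected space is $U$, then*
$$Q^\omega U^{1-\omega}=\Omega\big(\mathcal Q^\omega\mathcal S^{1-\omega}\big).$$

We need one consequence of Borell's inequality, proved in Appendix A.

**Lemma 5.2.** *Let $f:\mathbb R^d\to[0,1]$ have Gaussian mean $s/n$, and let $A$ have Gaussian measure $\nu$. Then $\mathrm E[f(p^*)\mathbf 1_A(q)]=O((1+s)\nu^\omega/B)$.*

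*Proof of Theorem 5.1.* The vector $p^*-q$ is Gaussian with covariance $2(1-\alpha')$ times the identity. For every other data point $p$, the covariance of $p-q$ is twice the identity. Theorem 2.1, with $\epsilon=1/(4\ln n)$ and $\phi=1/(10n)$, controls the lengths of all these vectors. It shows that $p^*$ is the only valid answer with probability at least $0.9$. So, with probability at least $0.8$, some $i$ has $p^*\in\Lambda_i$ and $q\in A_i$.

Fix the sets $A_i$. Let $\nu_i$ be the measure of $A_i$, which we may assume positive, and put $h_i(z)=\Pr[q\in A_i\mid p^*=z]$. Then
$$\Pr[q\in A_i\mid P]=\frac1n\sum_{p\in P}h_i(p).$$
Let $\mathcal T_i$ be the event that this average is at least $\nu_i/4$, and let $s_i=\mathrm E[|\Lambda_i|\mathbf 1_{\mathcal T_i}]$. The expected query time is at least $\frac14\sum_i(1+s_i)\nu_i$, and the expected space is at least $\sum_i(1+s_i)$.

Apply Lemma 5.2 to $f(z)=\Pr[p^*\in\Lambda_i,\ \mathcal T_i\mid p^*=z]$, which has mean $s_i/n$. This gives
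$$\Pr[p^*\in\Lambda_i,\ q\in A_i,\ \mathcal T_i]=O\big((1+s_i)\nu_i^\omega/B\big).\tag{5.1}$$

To handle the complement of $\mathcal T_i$, choose a set $V$ that carries exactly half of the integral of $h_i$ and on which $h_i$ is no smaller than it is elsewhere. Write the measure of $V$ as $s/n$. Lemma 5.2 with $f=\mathbf 1_V$ gives $\nu_i=O((1+s)\nu_i^\omega/B)$.

Outside $V$ we have $h_i\le n\nu_i/(2s)$. So $h_i\mathbf 1_{V^c}$ has mean $\nu_i/2$ and second moment at most $n\nu_i^2/(4s)$. By Chebyshev's inequality, $\mathcal T_i$ fails with probability at most $4/s$. Therefore
$$\Pr[q\in A_i,\ \text{not }\mathcal T_i]\le\nu_i\min(1,4/s)=O(\nu_i^\omega/B).\tag{5.2}$$

Sum (5.1) and (5.2) over $i$ and apply Hölder's inequality. The probability that $p^*$ lies in a scanned list is at most
$$O(1/B)\sum_i(1+s_i)\nu_i^\omega\le O(1/B)\Big(\sum_i(1+s_i)\nu_i\Big)^\omega\Big(\sum_i(1+s_i)\Big)^{1-\omega}.$$
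Averaging over the choice of the sets, with Hölder's inequality again, gives $0.8\le O(Q^\omega U^{1-\omega}/B)$. ∎

## A Proofs of Lemmas 3.1, 3.3 and 5.2

*Proof of Lemma 3.1.* Write $z_-=\max(-z,0)$. Standard Gaussian tail estimates give $|\Phi^{(j)}(z)|=O((1+z_-)^j\Phi(z))$ for $j=1,2$. Hence, for $s\ge0$,
$$|M_s^{(j)}(z)|=O\Big(\Big(1+\frac{z_-}{s+1}\Big)^jM_s(z)\Big).$$
For $s\in\{t-\delta,t\}$, the assumption on $x$ gives $x_-/(s+1)=O(1)$. So $M_s'(x)=O(M_s(x))$, and likewise for $y$.

Since $M_s$ is log-concave, it follows that $M_s(x+z)\le e^{O(|z|)}M_s(x)$ for all $z$. Therefore
$$|M_{t-\delta}''(x+z)|=O\big((1+|z|)^2e^{O(|z|)}\big)\,M_{t-\delta}(x).\tag{A.1}$$

Put $f(z)=M_{t-\delta}(x+\sqrt\delta z)$ and $h(z)=M_{t-\delta}(y+\sqrt\delta z)$. Let $\hat f_j$ and $\hat h_j$ be their coefficients in the orthonormal Hermite basis. The expectation in the lemma equals $\sum_jr^j\hat f_j\hat h_j$. Convolving Gaussians gives
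$$\hat f_0=M_t(x),\qquad\hat f_1=\mathrm Ef'=\sqrt\delta\,M_t'(x).$$
As $f$ is positive and increasing, $M_{t-\delta}(x)=f(0)\le2\hat f_0$. So (A.1) gives
$$\sum_{j\ge2}\hat f_j^2\le\mathrm E[(f'')^2]=O\big(\delta^2M_t(x)^2\big).$$
The same statements hold for $h$. By Cauchy–Schwarz, the terms with $j\ge2$ contribute $O(\delta^2M_t(x)M_t(y))$. ∎

*Proof of Lemma 3.3.* (1) On $E_t$, we have $X_t\le(a+\eta)t+K$ and $Y_t\le(b+\eta)t+K$.

(2) Since $E_t\subseteq E_{t-\delta}$, the inequality holds when $(\xi,\zeta)$ is the increment of $(X,Y)$ over $(t-\delta,t]$. This increment has correlation $\alpha_\ell$. For a larger correlation, condition on the process up to time $t-\delta$ and apply Theorem 2.2.

(3) Since $\alpha_\ell\le\alpha$, the variance of $\lambda_1X_t+\lambda_2Y_t$ is at most
$$(\lambda_1^2+\lambda_2^2+2\alpha\lambda_1\lambda_2)\,t=2It.$$
On $E_t$, this variable is at least $2It-(\lambda_1+\lambda_2)(\eta t+K)$. Markov's inequality, applied to its exponential, gives
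$$\Pr[E_t]\le\exp\big(-It+(\lambda_1+\lambda_2)(\eta t+K)\big).$$
By (2.1), $\beta_\ell$ is bounded by a decreasing geometric sequence.

(4) Let $\Sigma=\begin{pmatrix}1&\alpha\\\alpha&1\end{pmatrix}$. Since $\sum_\ell(\alpha-\alpha_\ell)=O(1)$, the covariance of $(X_t,Y_t)$ is $\Sigma_t=t\Sigma+O(1)$, and $\Sigma_L^{-1}=\Sigma^{-1}/L+O(1/L^2)$. Also $\Sigma^{-1}(a,b)^\top=(\lambda_1,\lambda_2)^\top$.

For $z$ in the square $[aL,aL+1]\times[bL,bL+1]$, we get $\frac12z^\top\Sigma_L^{-1}z=IL+O(1)$. So $(X_L,Y_L)$ lies in this square with probability $\Omega(e^{-IL}/L)$.

Condition on $(X_L,Y_L)=z$ for such a $z$. Then $(X_t,Y_t)$ is Gaussian, with coordinate variances at most $t$ and mean
$$\Sigma_t\Sigma_L^{-1}z=t(a,b)^\top+O(1).$$
The error term does not depend on $K$, so it is at most $K/2$ in each coordinate once $K$ is large. By a union bound over the positive grid times, $E_L$ fails with conditional probability at most
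$$\sum_t4\exp\Big(-\frac{(\eta t+K/2)^2}{2t}\Big)\le4e^{-\eta K/2}\sum_{\ell\ge1}\ell^2e^{-\eta^2(\ell-1)/2}.$$
This is at most $1/2$ for a large enough constant $K$. ∎

*Proof of Lemma 5.2.* We may assume that $s,\nu>0$ and that $n$ is large. Define $\sigma'\in(0,1)$ by $(1-\sigma')(1-\omega)=\alpha'^2\sigma'\omega$. Then $\sigma'=\sigma+O(1/\ln n)$. So replacing $\sigma$ by $\sigma'$ changes $B$ by a constant factor, and the constants below are uniform in $n$.

By Theorem 2.3, it suffices to bound $\Pr[X\ge x_0,\,Y\ge y_0]$. Here $X,Y$ have correlation $\alpha'$, and the two tails have probabilities $s/n$ and $\nu$. Let $x=\max(x_0,0)$ and $y=\max(y_0,0)$, so that
$$\frac sn=\Theta\Big(\frac{e^{-x^2/2}}{1+x}\Big),\qquad\nu=\Theta\Big(\frac{e^{-y^2/2}}{1+y}\Big).\tag{A.2}$$

Let $Z=\sigma'x(X-x)+\omega y(Y-y)$ and $\chi=\sqrt{\sigma'(1-\sigma')}\,x-\sqrt{\omega(1-\omega)}\,y$. The definition of $\sigma'$ gives
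$$\mathrm E\,e^Z=\exp\Big(-\frac{\sigma'x^2+\omega y^2+\chi^2}2\Big).$$
Tilt the law of $(X,Y)$ by $e^Z$. The probability we want equals $\mathrm E\,e^Z$ times the tilted expectation of $e^{-Z}\mathbf 1[X\ge x_0,\,Y\ge y_0]$. On this event, both summands of $Z$ are nonnegative. The tilted joint and marginal densities are bounded. Hence the tilted expectation is
$$O\Big(\min\Big\{1,\frac1x,\frac1y,\frac1{xy}\Big\}\Big)=O\Big(\frac1{(1+x)(1+y)}\Big).$$
Together with (A.2), this bounds the probability by
$$O\Big((s/n)^{\sigma'}\nu^\omega(1+x)^{\sigma'-1}(1+y)^{\omega-1}e^{-\chi^2/2}\Big).$$

Since $1+x=O((1+y)(1+|\chi|))$, we have $(1+y)^{\omega-1}e^{-\chi^2/2}=O((1+x)^{\omega-1})$. Also $(1+x)^2=\Theta(\ln(en/s))$. So the probability is
$$O\Big((s/n)^{\sigma'}\,\nu^\omega\,\big(\ln(en/s)\big)^{-1+(\sigma'+\omega)/2}\Big).$$
If $s\le\sqrt n$, then $\ln(en/s)\ge\frac12\ln n$ and $s^{\sigma'}\le1+s$. If $s>\sqrt n$, then $s^{\sigma'}\le s\,n^{-(1-\sigma')/2}$, and this polynomial saving outweighs any power of $\ln n$. In both cases, the bound is $O((1+s)\nu^\omega/B)$. ∎
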